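\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[margin=26mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\W}{\mathcal{W}_k}
\newcommand{\T}{\mathbf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\overline{\beta}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\bQ}{\overline{Q}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An elementary analysis of robust label shift quantification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lecestre showed that maximum likelihood estimators and $\rho$-estimators of a shifted label distribution satisfy a deviation bound for arbitrary independent observations. We give a short, self-contained proof of this theorem, with smaller constants. It consists of rounding the weights upwards and applying Markov's inequality at finitely many points, and it uses no empirical process theory. The result for calibrated predictors follows at once. A separate short argument removes the logarithmic factor.
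\end{abstract}

\section{Introduction}

A classifier is often used on a population whose class frequencies differ from those seen in training. The new frequencies must then be estimated from unlabeled data, some of which may belong to none of the classes.

\begin{example}
A classifier learns to recognize $k$ bird species from recordings made in spring, and is used for a census in autumn. Each species sounds as before, but migration has changed the proportions. A few recordings contain only traffic noise, and they should have little effect on the census.
\end{example}

Formally, the covariate of an individual with label $i\in[k]:=\{1,\dots,k\}$ has the same distribution $Q_i^*$ in both populations. This is the \emph{label shift} assumption. A clean test observation then has distribution $\sum_i\beta_i^*Q_i^*$, for some $\beta^*$ in the simplex
\[ \W:=\{\beta\in[0,1]^k:\beta_1+\dots+\beta_k=1\}, \]
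and \emph{quantification} is the estimation of $\beta^*$.

The maximum likelihood estimator (MLE) for this problem was studied by \citet{saerens} and \citet{garg}. \citet{lecestre} proved that it is robust, as is every $\rho$-estimator: its squared $\ell_1$-error is at most of order $k\log(n/k)/n$ plus the mean squared Hellinger distance between the laws of the observations and the target mixture. This is Theorem 3.4 of that paper, restated for predictors as Theorem 4.3. Its proof starts from the general risk bound of \citet[Theorem 1]{revisited}, which requires peeling and a concentration inequality for suprema of empirical processes. The $\rho$-dimension in that bound is then controlled through VC-subgraph classes and a maximal inequality of \citet[Theorem 2]{chen}. We know of no other proof.

Related bounds have recently been obtained for other estimators. \citet{ratio} bound the local Hellinger entropy of mixtures of $k$ given densities and deduce the rate $k/n$ for a Birg\'e--Le Cam tournament. \citet{comptonli} analyze a minimum-distance estimator through VC theory and a reverse data processing inequality. \citet{khribch} give PAC-Bayesian bounds for a randomized relative of the $\rho$-estimator.

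In this paper we prove Lecestre's theorem, for the same estimators and under the same assumptions, in three steps.
\begin{enumerate}
\item The estimator never loses by more than a constant in the pairwise test that defines $\rho$-estimators (Lemma \ref{lem:opt}).
\item An exponential moment of the test statistic is bounded by completing a square (Lemma \ref{lem:exp}).
\item The statistic is monotone in the weights. Rounding them \emph{upwards} therefore reduces the whole simplex to $\binom{n+k}{k}$ points, and a union bound finishes the proof (Proposition \ref{prop:round}).
\end{enumerate}
The second step replaces the usual mean bound, variance bound and Bernstein inequality. The third replaces VC theory, the maximal inequality, the concentration of suprema and peeling. No result on $\rho$-estimation is assumed.

The first step is known: \citet[Section 6]{revisited} showed that the MLE on a convex model is a $\rho$-estimator. We reprove what we need from the first-order condition for mixtures \citep{lindsay}. Earlier uses of convexity to replace the log-likelihood by a better behaved criterion include \citet{geer} and \citet{patilea}. The second step is in the spirit of the direct exponential bounds of \citet{birge} for a different robust test. The third is one-sided bracketing, which is classical for likelihood ratios \citep{wongshen}. Our contribution is the inequality of Lemma \ref{lem:exp} and the observation that these three steps suffice.

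\section{Statistical framework}

We observe independent random variables $X_1,\dots,X_n$ in a measurable space $\mathscr{X}$, with arbitrary distributions $P_1,\dots,P_n$. As in \citet{lecestre}, we assume that $k\geq2$ and $n\geq ek$, and we distinguish two settings.
\begin{description}
\item[Setting A.] Distributions $Q_1,\dots,Q_k$ are given, as approximations of $Q_1^*,\dots,Q_k^*$.
\item[Setting B.] A predictor, that is, a measurable map $f:\mathscr{X}\to\W$, is given together with an approximation $\alpha\in\W$ of the training proportions, with all $\alpha_i>0$.
\end{description}
The Hellinger distance between finite measures $P$ and $Q$, with densities $p$ and $q$ with respect to some measure $\nu$, is given by $h^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2\dd\nu$. It is a metric, and $h^2$ is jointly convex because $(u,v)\mapsto\sqrt{uv}$ is concave. We write $\|P-Q\|_1=\int|p-q|\dd\nu$. For probability measures, $h^2(P,Q)=1-\int\sqrt{pq}\dd\nu$, and the Cauchy--Schwarz inequality gives $\|P-Q\|_1^2\leq8h^2(P,Q)$.

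\subsection{\texorpdfstring{$\rho$}{rho}-estimation}

Let $q_1,\dots,q_k:\mathscr{X}\to[0,\infty)$ be probability densities with respect to a $\sigma$-finite measure $\mu$, which need not dominate the $P_j$. Put $Q_i=q_i\cdot\mu$. For any $\beta\in[0,\infty)^k$, write $q_\beta=\sum_i\beta_iq_i$ and $Q_\beta=q_\beta\cdot\mu$. The $\rho$-estimators of \citet{bbs} and \citet{revisited}, in the version used by Lecestre, are built from
\[ t(u,v):=\frac{\sqrt v-\sqrt u}{\sqrt v+\sqrt u},\qquad t(0,0):=0,\qquad \T(\beta,\gamma):=\sum_{j=1}^n t\big(q_\beta(X_j),q_\gamma(X_j)\big). \]
The function $t$ is antisymmetric and takes values in $[-1,1]$. For each $u\geq0$, it is nondecreasing and concave in $v\in[0,\infty)$.

Let $\kappa:=11.36$ and $\Upsilon(\beta):=\sup_{\gamma\in\W\cap\mathbb{Q}^k}\T(\beta,\gamma)$. A \emph{$\rho$-estimator} is a measurable choice of an element in the Hellinger closure of $\{Q_\beta:\beta\in\mathscr{E}\}$, where
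\[ \mathscr{E}:=\Big\{\beta\in\W\cap\mathbb{Q}^k:\ \Upsilon(\beta)<\inf_{\W\cap\mathbb{Q}^k}\Upsilon+\kappa\Big\}. \]

\section{Label shift quantification in Setting A}\label{sec:A}

\subsection{The estimator}

Let $J$ be the set of indices $j$ such that $q_i(X_j)>0$ for some $i$. By an \emph{MLE} we mean a maximizer of $\prod_{j\in J}q_\beta(X_j)$ over $\W$. One exists by compactness, and the maximum is positive. If $J=[n]$, this is the usual MLE. Otherwise the usual likelihood vanishes identically and defines no estimator.

Throughout, $\hb\in\W$ is either an MLE or a vector such that $Q_{\hb}$ is a $\rho$-estimator. The definitions enter the analysis only through the following deterministic fact, proved in Section \ref{pf:opt}.

\begin{lemma}\label{lem:opt}
If $\beta$ is an MLE or belongs to $\mathscr{E}$, then $\T(\beta,\bb)\leq\kappa$ for all $\bb\in\W$.
\end{lemma}

We must therefore show that a small value of $\T(\beta,\bb)$ forces $Q_\beta$ to be close to $Q_{\bb}$. For a fixed pair, this comes from the next inequality, proved in Section \ref{pf:exp}.

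\begin{lemma}\label{lem:exp}
Let $p,q:\mathscr{X}\to[0,\infty)$ be $\mu$-integrable, with $\int p\dd\mu=1$. For every probability measure $P$,
\[ \int e^{t(p,q)/2}\dd P\leq1+2h^2(P,p\cdot\mu)-\frac14h^2(p\cdot\mu,q\cdot\mu)+\frac18\Big(\int q\dd\mu-1\Big). \]
\end{lemma}

Since $q$ need not integrate to one, we can round all the weights upwards at once. In Section \ref{pf:round} this gives a bound that is uniform over the simplex.

\begin{prop}\label{prop:round}
Let $\bb\in\W$, $\xi>0$ and $B:=\sum_{j=1}^nh^2(P_j,Q_{\bb})$. On an event of probability at least $1-e^{-\xi}$, every $\beta\in\W$ satisfies
\[ n\,h^2(Q_{\bb},Q_\beta)\leq4\T(\beta,\bb)+16B+26k\log(n/k)+8\xi. \]
\end{prop}

To pass from mixtures to weights, define for distributions $\mathbf{F}=(F_1,\dots,F_k)$
\[ \Delta(\mathbf{F}):=\min\Big\{\Big\|\sum_iv_iF_i\Big\|_1:\ v\in\mathbb{R}^k,\ \sum_iv_i=0,\ \|v\|_1=1\Big\}. \]
Splitting $v$ into its positive and negative parts shows that this is the constant $\Delta^*$ of \citet{lecestre}. By compactness, it is positive when the $F_i$ are linearly independent. By homogeneity, for $\beta,\gamma\in\W$,
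\begin{equation}\label{eq:delta}
\Delta(\mathbf{F})^2\|\beta-\gamma\|_1^2\leq\Big\|\sum_i(\beta_i-\gamma_i)F_i\Big\|_1^2\leq8h^2\Big(\sum_i\beta_iF_i,\sum_i\gamma_iF_i\Big).
\end{equation}

\subsection{Results}

\begin{theorem}\label{th:main}
Let $\bb\in\W$ and $\xi>0$. On an event of probability at least $1-e^{-\xi}$, the following statements hold for every choice of $\hb$.
\begin{itemize}
\item[(i)] Without any assumption on $Q_1,\dots,Q_k$,
\[ h^2(Q_{\bb},Q_{\hb})\leq\frac{16}{n}\sum_{j=1}^nh^2(P_j,Q_{\bb})+\frac{50k\log(n/k)+8\xi}{n}. \]
\item[(ii)] If $Q_1,\dots,Q_k$ are linearly independent, then $C(\mathbf{Q}):=\Delta(\mathbf{Q})^2/400$ is positive and
\[ C(\mathbf{Q})\|\bb-\hb\|_1^2\leq\frac1n\sum_{j=1}^nh^2(P_j,Q_{\bb})+\frac{k\log(n/k)+\xi}{n}. \]
\item[(iii)] If $\bQ_1,\dots,\bQ_k$ are linearly independent distributions, then $C'(\overline{\mathbf{Q}}):=\Delta(\overline{\mathbf{Q}})^2/800$ is positive and
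\[ C'(\overline{\mathbf{Q}})\|\bb-\hb\|_1^2\leq\frac1n\sum_{j=1}^nh^2\Big(P_j,\sum_i\bb_i\bQ_i\Big)+\max_{i\in[k]}h^2(Q_i,\bQ_i)+\frac{k\log(n/k)+\xi}{n}. \]
\end{itemize}
\end{theorem}

Section \ref{pf:main} contains the proof. Parts (ii) and (iii) are Theorem 3.4 of \citet{lecestre}. Our constants depend on the components only through $\Delta^2$, as they do there, so no dependence on $k$ has been moved into them. Part (i) and the triangle inequality also give
\[ \sum_{j=1}^nh^2(P_j,Q_{\hb})\leq34\sum_{j=1}^nh^2(P_j,Q_{\bb})+100k\log(n/k)+16\xi. \]
This is the key Lemma A.1 of that paper, in which the three constants are $150$, $2.1\times10^6$ and $5014$.

The bounds for Huber contamination and for independent outliers follow as before. Adversarial contamination, which Lecestre leaves for later work, is covered too. Suppose that an adversary inspects the sample and replaces at most $m$ observations. Since $|t|\leq1$, every value of $\T$ changes by at most $2m$, an observation used for binary tests by \citet{vpj}. Apply Lemma \ref{lem:opt} to the corrupted sample and Proposition \ref{prop:round} to the original one. Then (i) holds with $8m/n$ added to its right-hand side.

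The logarithm comes from the size of the grid, and it can be removed by a slightly longer argument.

\begin{theorem}\label{th:nolog}
For every $n\geq1$, Theorem \ref{th:main} holds with $k$ in place of $k\log(n/k)$, provided that the constants $16$ and $8$ in (i) are replaced by $17$ and $9$.
\end{theorem}

The proof, in Section \ref{pf:nolog}, is not needed for any other result. It applies the shrinking of Hellinger balls used by \citet[Theorem 2]{ratio} to an integral of $e^{\T/2}$, much as \citet{blumkalai} do for the wealth of a universal portfolio.

\section{Label shift quantification in Setting B}\label{sec:B}

\subsection{The estimator and its deviation bounds}

Given $f$ and $\alpha$, let $\mu$ be any $\sigma$-finite measure with $\int f_i\dd\mu=\alpha_i$ for all $i$. The estimator in Setting B is, by definition, that of Section \ref{sec:A} for
\begin{equation}\label{eq:B}
q_i=f_i/\alpha_i,\qquad Q_i=q_i\cdot\mu.
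\end{equation}
Thus Theorem \ref{th:main} applies as it stands. When the measures $f_i\cdot\mu$ are linearly independent, its parts (ii) and (iii) are the two assertions of Theorem 4.3 of \citet{lecestre}, with $C(f,\alpha,\mu)=\Delta(\mathbf{Q})^2/400$.

\subsection{Calibration}

Let $Y$ have distribution $\alpha$ and, given $Y=i$, let $X$ have distribution $Q_i^*$. The predictor $f$ is \emph{canonically calibrated} if $\mathbb{P}(Y=i\mid f(X))=f_i(X)$ almost surely for all $i$. In that case $\E f_i(X)=\alpha_i$, so we may take $\mu=\sum_i\alpha_iQ_i^*$ in \eqref{eq:B}.

\begin{theorem}\label{th:cal}
Let $f$ be canonically calibrated, and let $X_1,\dots,X_n$ be i.i.d.\ with distribution $\sum_i\beta_i^*Q_i^*$. For every $\xi>0$, with probability at least $1-e^{-\xi}$,
\[ \frac{\Delta(\mathbf{Q})^2}{8}\|\beta^*-\hb\|_1^2\leq h^2(Q_{\beta^*},Q_{\hb})\leq\frac{50k\log(n/k)+8\xi}{n}. \]
The constant $\Delta(\mathbf{Q})$ depends only on $f$ and $Q_1^*,\dots,Q_k^*$. It is positive if the measures $f_i\cdot\mu$ are linearly independent.
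\end{theorem}

This recovers Theorem 4.15 of \citet{lecestre}. Following \citet{garg}, the proof in Section \ref{pf:cal} treats $f(X_j)$ as the observation, which avoids any discussion of calibration on product spaces.

\section{Conclusion}

The robustness of maximum likelihood under label shift follows from a first-order condition, one exponential moment and a finite union bound. The reason is that the test statistic is monotone in the mixture weights. Its concavity gives, in addition, the rate $k/n$. Both arguments use that the components are fixed, and they do not replace the general theory of $\rho$-estimation for models in which the components are also fitted to the test sample.

\appendix

\section{Proofs of Section \ref{sec:A}}

\subsection{Proof of Lemma \ref{lem:opt}}\label{pf:opt}

Indices outside $J$ contribute nothing to $\T$. For $u>0$, considering the cases $v\geq u$ and $v<u$ gives
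\[ t(u,v)=\frac{v-u}{(\sqrt u+\sqrt v)^2}\leq\frac{v-u}{4u}. \]
Hence, if $q_\beta(X_j)>0$ for all $j\in J$, then
\[ \sup_{\bb\in\W}\T(\beta,\bb)\leq G(\beta):=\frac14\max_{i\in[k]}\sum_{j\in J}\Big(\frac{q_i(X_j)}{q_\beta(X_j)}-1\Big). \]
The $i$th sum is the derivative of the log-likelihood along the segment from $\beta$ to the $i$th vertex of $\W$. So $G\leq0$ at an MLE, which settles that case.

Since $G$ is continuous near an MLE, approximation by rational points gives $\inf_{\W\cap\mathbb{Q}^k}\Upsilon\leq0$. Every $\beta\in\mathscr{E}$ therefore satisfies $\T(\beta,\gamma)<\kappa$ for all rational $\gamma\in\W$. Let $\gamma$ tend to $\bb$ through rational points with the same support as $\bb$. Each $q_\gamma(X_j)$ is then either always zero or has a positive limit, so $\T(\beta,\gamma)\to\T(\beta,\bb)$. \qed

\subsection{Proof of Lemma \ref{lem:exp}}\label{pf:exp}

Let $s^2\cdot\mu$, with $s\geq0$, be the absolutely continuous part of $P$. Put
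\[ a=\sqrt p,\qquad b=\sqrt q,\qquad m=\frac{3a+b}{4},\qquad w=\frac am, \]
with $w=1$ where $m=0$. The inequality $e^x\leq1/(1-x)$ for $x<1$, and the inequality $w(s-m)^2\geq0$, give respectively
\[ e^{t(p,q)/2}\leq\frac{2}{2-t(p,q)}=2-w\qquad\text{and}\qquad ws^2\geq2as-am \]
at every point. As $w\geq0$, we may discard the singular part of $P$ in $\int w\dd P$, and so
\[ \int e^{t(p,q)/2}\dd P\leq2-\int ws^2\dd\mu\leq2-2\int as\dd\mu+\int am\dd\mu=2h^2(P,p\cdot\mu)+\frac34+\frac14\int ab\dd\mu. \]
It remains to substitute $\int ab\dd\mu=\frac12(1+\int q\dd\mu)-h^2(p\cdot\mu,q\cdot\mu)$. \qed

\subsection{Proof of Proposition \ref{prop:round}}\label{pf:round}

Round each $\beta\in\W$ up to the vector $\gamma$ with coordinates $\gamma_i=(\lfloor n\beta_i\rfloor+1)/n$. Then
\begin{equation}\label{eq:round}
q_\gamma\geq q_\beta,\qquad\int q_\gamma\dd\mu\leq1+\frac kn,\qquad h^2(Q_\beta,Q_\gamma)\leq\frac12\int(q_\gamma-q_\beta)\dd\mu\leq\frac{k}{2n}.
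\end{equation}
The nonnegative integers $\lfloor n\beta_i\rfloor$ have sum at most $n$. Since $n/k\geq e$, the number $N$ of possible vectors $\gamma$ satisfies
\[ N\leq\binom{n+k}{k}\leq\big(e(1+n/k)\big)^k\leq(n/k)^{3k}. \]
For each of them, independence, Lemma \ref{lem:exp} and $1+x\leq e^x$ give
\[ \E\,e^{\T(\bb,\gamma)/2}\leq\exp\Big(2B-\frac n4h^2(Q_{\bb},Q_\gamma)+\frac k8\Big). \]
By Markov's inequality and a union bound, with probability at least $1-e^{-\xi}$, all $N$ vectors satisfy
\[ n\,h^2(Q_{\bb},Q_\gamma)\leq-2\T(\bb,\gamma)+8B+\frac k2+4\log N+4\xi. \]
On this event, take any $\beta\in\W$ and its rounding $\gamma$. By monotonicity and antisymmetry, $-\T(\bb,\gamma)\leq-\T(\bb,\beta)=\T(\beta,\bb)$. The triangle inequality and \eqref{eq:round} now give
\[ n\,h^2(Q_{\bb},Q_\beta)\leq2n\,h^2(Q_{\bb},Q_\gamma)+k\leq4\T(\beta,\bb)+16B+2k+8\log N+8\xi. \]
Finally, $2k+8\log N\leq26k\log(n/k)$. \qed

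\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}

Work on the event of Proposition \ref{prop:round}. We have $4\kappa<48\leq24k\log(n/k)$, so by Lemma \ref{lem:opt} the bound (i) holds for every MLE and every element of $\mathscr{E}$. It passes to the Hellinger closure, which proves (i). Part (ii) follows from \eqref{eq:delta}.

For (iii), write $\bQ_\beta=\sum_i\beta_i\bQ_i$, $\eta=\max_ih(Q_i,\bQ_i)$ and $\overline B=\sum_jh^2(P_j,\bQ_{\bb})$. By joint convexity, $h(Q_\beta,\bQ_\beta)\leq\eta$ for all $\beta\in\W$. Hence $B\leq2\overline B+2n\eta^2$, and (i) gives
\[ h^2(\bQ_{\bb},\bQ_{\hb})\leq8\eta^2+2h^2(Q_{\bb},Q_{\hb})\leq72\eta^2+\frac{64\overline B+100k\log(n/k)+16\xi}{n}. \]
Apply \eqref{eq:delta} to $\overline{\mathbf{Q}}$. \qed

\section{Proofs of Section \ref{sec:B}}

\subsection{Proof of Theorem \ref{th:cal}}\label{pf:cal}

Let $\nu$ be the image of $\mu$ under $f$, that is, the law of $f(X)$. For every Borel set $A\subset\W$, calibration gives
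\[ \alpha_iQ_i^*(f\in A)=\mathbb{P}\big(Y=i,\ f(X)\in A\big)=\E\big[f_i(X)\mathbf{1}_A(f(X))\big]=\int_Az_i\,\nu(\mathrm{d}z). \]
So the image $R_i$ of $Q_i^*$ under $f$ has $\nu$-density $r_i(z)=z_i/\alpha_i$, and the variables $f(X_j)$ are i.i.d.\ with distribution exactly $\sum_i\beta_i^*R_i$.

Now replace $(X_j,q_i,\mu)$ by $(f(X_j),r_i,\nu)$. Since $q_i=r_i\circ f$, this changes neither $\T$, nor the likelihood, nor the Hellinger and $L_1$ distances between mixtures. In particular, the possible values of $\hb$ are the same, and $\Delta(\mathbf{Q})=\Delta(R_1,\dots,R_k)$ depends only on $f$ and the $Q_i^*$. Apply Theorem \ref{th:main}(i) to the new observations with $\bb=\beta^*$, so that the sum over $j$ vanishes, and then use \eqref{eq:delta}. \qed

\section{Removing the logarithm}

\subsection{Proof of Theorem \ref{th:nolog}}\label{pf:nolog}

Let $B$ be as in Proposition \ref{prop:round} and put $r=17B+50k+9\xi$. On $\W$, define
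\[ H(\beta)=n\,h^2(Q_{\bb},Q_\beta),\qquad L(\beta)=\tfrac12\T(\bb,\beta). \]
The function $H$ is continuous and convex, $L$ is concave, and both vanish at $\bb$. The deterministic set $K=\{H\leq r\}$ is a convex neighborhood of $\bb$ in $\W$, so it has positive $(k-1)$-dimensional volume. Let $\pi$ be the uniform distribution on $K$.

For $\beta\in K$, Lemma \ref{lem:exp} applied to $(q_{\bb},q_\beta)$ and to $(q_\beta,q_{\bb})$ gives
\[ \E\,e^{L(\beta)+H(\beta)/4}\leq e^{2B},\qquad\E\,e^{-L(\beta)}\leq\exp\Big(2\sum_jh^2(P_j,Q_\beta)\Big)\leq e^{4B+4r}. \]
Put $x=\xi+\log2$. By Fubini's theorem and the inequalities of Markov and Jensen, with probability at least $1-e^{-\xi}$ we have both
\begin{equation}\label{eq:two}
\log\int e^{L+H/4}\dd\pi\leq2B+x\qquad\text{and}\qquad-\int L\dd\pi\leq\log\int e^{-L}\dd\pi\leq4B+4r+x.
\end{equation}
We claim that, on this event, $L(\beta)\geq-\kappa/2$ implies $H(\beta)\leq r$.

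Suppose that some $\beta$ violates the claim. The segment from $\bb$ to $\beta$ then contains a point $\theta$ with $H(\theta)=r$ and, by concavity, $L(\theta)\geq-\kappa/2$. The map $S(\gamma)=0.99\,\theta+0.01\,\gamma$ sends $K$ into itself and multiplies volumes by $100^{-(k-1)}$. For $\gamma\in K$, convexity gives
\[ n\,h^2(Q_\theta,Q_{S(\gamma)})\leq0.01\,n\,h^2(Q_\theta,Q_\gamma)\leq0.04\,r. \]
By the triangle inequality and the concavity of $L$,
\[ H(S(\gamma))\geq(\sqrt r-0.2\sqrt r)^2=0.64\,r,\qquad L(S(\gamma))\geq-\frac\kappa2+0.01\,L(\gamma). \]
Restrict the first integral in \eqref{eq:two} to $S(K)$, change variables and apply Jensen's inequality. This yields
\[ 2B+x\geq-(k-1)\log100+0.16\,r-\frac\kappa2+0.01\int L\dd\pi. \]
With the second bound in \eqref{eq:two}, we obtain
\[ 0.12\,r\leq2.04\,B+(k-1)\log100+\frac\kappa2+1.01\,x\leq2.04\,B+4.61\,k+1.78+1.01\,\xi. \]
But $0.12\,r=2.04\,B+6k+1.08\,\xi$ and $k\geq2$, a contradiction. The claim follows.

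By Lemma \ref{lem:opt} and passage to the closure, $H(\hb)\leq r$, which is the new form of (i). Parts (ii) and (iii) follow as in Section \ref{pf:main}. The coefficients $72,64,100,16$ there become $76,68,100,18$, and these are still at most $100$. \qed

\end{document}
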